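\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\VAR}{\mathrm{VAR}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newenvironment{proof}[1][Proof]{\par\medskip\noindent{\bf #1.} }{\hfill$\blacksquare$\par\medskip}

\title{An exact Chv\'atal--Sankoff constant for two sequences of i.i.d.\ blocks with critical heavy tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The limit of $L_n/n$, where $L_n$ is the length of a Longest Common Subsequence (LCS) of two independent random strings of length $n$, is unknown even for fair bits. We compute it for strings over $q$ letters made of i.i.d.\ blocks whose length has infinite mean and slowly varying truncated mean. The limit is $2/(q+1)$, and for lengths $n$ and $sn$, $s\ge1$, it is $1-\frac{q-1}{q+1}e^{-(s-1)/q}$. Every block law with finite mean has a strictly larger constant, and $2/(q+1)$ is the infimum already over bounded laws. For all remaining block laws, $L_n/n$ has no deterministic limit. We also determine the order of the variance for regularly varying tails with exponent less than $2$. For binary strings with block lengths $\P(B\ge j)=1/j$, we obtain $\E[L_n]\sim 2n/3$ and $\VAR[L_n]\sim n^2/(18\ln n)$. The constant $2/3$ also holds for the Stern--Brocot codes of two independent uniform real numbers.
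\end{abstract}

\section{Model and main results}

Fix an alphabet of $q\ge2$ letters, also called colours. A {\it block} is a maximal run of one colour. Let $B$ be a random variable with values in $\{1,2,\dots\}$. The $i$-th block of the infinite string $X^\infty$ has length $B_{Xi}$ and colour $A_{Xi}$. The lengths are i.i.d.\ copies of $B$. The colours are independent of the lengths: $A_{X1}$ is uniform, and each later colour is chosen uniformly among the $q-1$ colours different from the previous one. Let $Y^\infty$ be an independent copy of $X^\infty$.

We write $L(n,n')$ for the length of an LCS of the first $\lfloor n\rfloor$ letters of $X^\infty$ and the first $\lfloor n'\rfloor$ letters of $Y^\infty$, and put $L_n:=L(n,n)$. If $L_n/n$ converges in probability to a constant, that constant is the {\it Chv\'atal--Sankoff constant} $\gamma_B$.

\begin{example}
If $\P(B>j)=q^{-j}$, the letters are i.i.d.\ uniform, as in \cite{CS}. If $q=2$ and $B$ is uniform on $\{l-1,l,l+1\}$, we get the block model of Matzinger and Torres \cite{MT1,MT2}.
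\end{example}

For their model with $l$ large, Matzinger and Torres showed that $\VAR[L_n]=\Theta(n)$, the order predicted by Waterman \cite{W}; see also \cite{LMT}. The constant is not known in either example. For fair bits there are numerical bounds \cite{Lu}, and for uniform letters there are asymptotics as $q\to\infty$ \cite{KLM}. Exact values are available when the matches are made independent \cite{MN} or when one string is periodic \cite{BC}. We know of no block law for which $\gamma_B$ has been computed, apart from constant lengths with $q=2$.

Put $H(t):=\P(B>t)$ and $m(t):=\E[B\wedge t]=\int_0^tH$. Since $tH(2t)\le m(2t)-m(t)\le tH(t)$, the function $m$ is slowly varying if and only if
\begin{equation}\label{S}
tH(t)/m(t)\to0\qquad(t\to\infty).
\end{equation}
This holds whenever $\E[B]<\infty$. We call $B$ {\it critical} if (\ref{S}) holds and $\E[B]=\infty$. The basic example is $\P(B\ge j)=1/j$. Define
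\[
\rho:=\frac{q-1}{q+1},\qquad
\Gamma(x,y)=\Gamma(y,x):=x\Big(1-\rho\exp\Big(-\frac{y-x}{qx}\Big)\Big)\quad(0<x\le y),
\]
and let $\Gamma=0$ on the axes. Our main result is the following.

\begin{theorem}\label{main}
If $B$ is critical, then $L(xn,yn)/n\to\Gamma(x,y)$ in probability for all $x,y>0$. In particular,
\[\gamma_B=\frac{2}{q+1}.\]
\end{theorem}

The limit is the same for all critical laws. It has a corner on the diagonal: the one-sided derivatives of $s\mapsto\Gamma(1,s)$ at $s=1$ are $1/q$ and $\rho/q$. The next theorem covers all the other block laws. When $\mu:=\E[B]$ is finite, let
\[\eps=\eps(B):=\frac1\mu\,\sup_{t>0}\,t\,\P(B\ge t)\in(0,1].\]
This number is small when no dyadic range of block lengths holds a substantial share of the letters. Throughout, $C$ denotes constants that depend only on $q$.

\begin{theorem}\label{all}
(a) If $\E[B]<\infty$, then $L(xn,yn)/n$ converges in probability to a constant $\gamma_B(x,y)$, and
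\[\gamma_B>\frac2{q+1},\qquad |\gamma_B(x,y)-\Gamma(x,y)|\le C\eps^{1/33}(x+y).\]
(b) If (\ref{S}) fails, then $L_n/n$ does not converge in probability to a constant.
\end{theorem}

The law $\P(B\ge j)=1/j$, cut off at $l$, has $\eps\le1/\ln l$. Hence $2/(q+1)$ is the infimum of $\gamma_B$ over bounded block laws, and the laws attaining this value are exactly the critical ones. We make no claim that the exponent $1/33$ is sharp, and our results do not determine the constant for i.i.d.\ letters.

Critical blocks also occur in number theory. If $\xi\in(0,1)$ has continued fraction digits $a_1,a_2,\dots$, then its {\it Stern--Brocot code} is $0^{a_1}1^{a_2}0^{a_3}\cdots$. This string lists the left and right turns on the way to $\xi$ in the Stern--Brocot tree.

\begin{corollary}\label{SB}
The conclusion of theorem \ref{main}, with $q=2$, holds for the Stern--Brocot codes of two independent uniform points of $(0,1)$. In particular, their constant is $2/3$.
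\end{corollary}

Finally we turn to the fluctuation. In \cite{MT2}, its order is deduced from a random modification of the blocks which has a biased effect on the LCS. Our modification makes one block very long. Theorems \ref{main} and \ref{all} show that its effect is biased, and in the critical case they give the bias exactly.

\begin{theorem}\label{var}
Let $H$ be regularly varying with index $-\alpha$. If $0\le\alpha<1$, then $\VAR[L_n]=\Theta(n^2)$. If $1\le\alpha<2$, there is $\kappa\in(0,\infty)$ such that
\[\VAR[L_n]\sim\kappa\,\frac{n^3H(n)}{m(n)}.\]
If $\alpha=1$ and $\E[B]=\infty$, then $\kappa=2(\rho/q)^2$.
\end{theorem}

So every variance exponent in $(1,2]$ occurs for i.i.d.\ blocks. For $q=2$ and $\P(B\ge j)=1/j$, we get
\[\E[L_n]\sim\frac{2n}3,\qquad \VAR[L_n]\sim\frac{n^2}{18\ln n}.\]

Several ingredients have earlier sources. A long block aligned with many short ones uses about $q$ letters of the other string per match. For this reason $2/(q+1)$ appears in the deletion codes of Bukh, Guruswami and H\aa stad \cite{BGH}, for two periodic strings with very different block lengths. Here the two strings have the same law and contain the same range of lengths, so we must show that no alignment can pair many blocks of similar length. We use the classical principle that a Lipschitz function is nearly affine at most scales \cite{Do}. A related competition between scales, in last passage percolation, is studied in \cite{GGN}. Changing the source to lower the constant was proposed in \cite{KMTU}, with simulations for geometric blocks. The loss caused by one long block in an i.i.d.\ string was studied and applied to the variance in \cite{AHM1,AHM2}.

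We use two standard tools. The first is Karamata's theorem \cite{BGT}: if $H$ is regularly varying with index $-\alpha$, $0\le\alpha<2$, then
\begin{equation}\label{kar}
\frac{tH(t)}{m(t)}\to(1-\alpha)^+,\qquad \E[(B\wedge t)^2]\sim\frac{2t^2H(t)}{2-\alpha}.
\end{equation}
The second is the {\it Lipschitz property}. Inserting $k$ letters into a string raises its LCS with another string by between $0$ and $k$. Hence inserting or deleting $k$ letters in $X^\infty$ changes $L(n,n')$ by at most $k\wedge n$.

\section{Lower bound for the length of the LCS}

\subsection{Concentration and the limit for finite mean}

\begin{lemma}\label{conc}
For every block law and all integers $n,n'\ge1$,
\[\VAR[L(n,n')]\le v(n)+v(n'),\qquad v(n):=2(q+1)^2\,\frac{n\,\E[(B\wedge n)^2]}{m(n)}.\]
Under (\ref{S}), we have $v(n)=o(n^2)$.
\end{lemma}

\begin{proof}
Reveal the blocks of $X^\infty$ one at a time, and then those of $Y^\infty$. Let $\nu$ be the number of blocks meeting the first $n$ letters of $X^\infty$. Since $\sum_{i\le\nu}B_{Xi}\wedge n\le2n$, Wald's identity gives $\E[\nu]\le2n/m(n)$.

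Fix the first $i-1$ blocks, and compare two values $(b,c)$ and $(b',c')$ of the length and colour of block $i$. In the first string, wait for the first block of colour $c'$ with index at least $i$. Use what follows it as the continuation of the second string. The wait is at most $q-1$ blocks on average. So the two conditional expectations of $L(n,n')$ differ by at most $b\wedge n+b'\wedge n+(q-1)m(n)$.

Thus the $i$-th martingale difference is bounded in absolute value by $(B_{Xi}\wedge n+qm(n))\one\{\nu\ge i\}$. The event $\{\nu\ge i\}$ is independent of $B_{Xi}$, so the second moments sum to at most $v(n)$. The same argument applies to $Y^\infty$. Finally, (\ref{S}) gives $\E[(B\wedge n)^2]=\int_0^n2tH(t)\,dt=o(nm(n))$.
\end{proof}

For the rest of this section let $\mu<\infty$. Let $\Lambda(N,N')$ be the length of an LCS of the first $N$ {\it blocks} of $X^\infty$ and the first $N'$ blocks of $Y^\infty$, and let $\lambda:=\E[\Lambda]$. The function $\lambda$ is symmetric, superadditive and $\mu$-Lipschitz in each variable. Therefore
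\[\gamma_B(x,y):=\lim_{N\to\infty}\frac{\lambda(\lfloor xN\rfloor,\lfloor yN\rfloor)}{\mu N}\]
exists and is symmetric, concave and homogeneous of degree one. Moreover,
\begin{equation}\label{super}
\lambda(N,N')\le\mu\,\gamma_B(N,N').
\end{equation}
The law of large numbers for the block lengths and the Lipschitz property give $\E[L(xn,yn)]/n\to\gamma_B(x,y)$. By lemma \ref{conc}, $L(xn,yn)/n$ converges in probability to the same limit.

\subsection{An alignment which keeps the longer block}

We read the strings block by block. At any time one string is the {\it leader}, and the last $r\ge0$ letters read from it, all in one block, are pending. Every other letter read has been matched or dropped. We start with $r_0=0$ and choose the leader by a fair coin. To give a meaning to the last colours read at time $0$, extend both stationary colour chains to the index $0$.

At step $k$ we read the next block of the string which is not the leader. Let $b_k$ be its length. Let $\chi_k$ be the indicator that the last blocks read in the two strings now have the same colour.
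\begin{itemize}
\item If $\chi_k=1$, we match $r_{k-1}\wedge b_k$ pairs of letters, so that $r_k=|r_{k-1}-b_k|$.
\item If $\chi_k=0$, we drop the shorter of the two pieces, so that $r_k=r_{k-1}\vee b_k$.
\end{itemize}
In both cases the leader changes exactly when $b_k>r_{k-1}$.

\begin{example}
Suppose that $X^\infty$ leads with $00000$ pending, and that the next blocks of $Y^\infty$ are $11$, $00$, $1$, $0000$. We drop $11$, match two zeros, drop $1$ and match three zeros. Then $Y^\infty$ leads with one zero pending.
\end{example}

Given the past, $b_k$ and $\chi_k$ are independent, $b_k$ has the law of $B$, and $\chi_k=1$ with probability $(1-\chi_{k-1})/(q-1)$. The chain $(\chi_k)$ is stationary, since $\P(\chi_0=1)=1/q$. The point of the rule is that a mismatch never shortens the pending piece.

\begin{proposition}\label{greedy}
If $\mu<\infty$, then $\gamma_B>2/(q+1)$. If $B\le T$, then for every $N$,
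\begin{equation}\label{diag}
\lambda(N,N)\ge\frac{2\mu N}{q+1}-C(\mu N)^{2/3}T^{1/3}.
\end{equation}
\end{proposition}

\begin{proof}
Let $M_k$ be the number of matches and $D_k$ the number of dropped letters after $k$ steps. Then $b_1+\dots+b_k=2M_k+D_k+r_k$. Put $G(r):=\E[(m(B)-m(r))^+]$. We have $\E[D_i-D_{i-1}]=\E[(1-\chi_i)m(r_{i-1})]$, and therefore
\begin{align*}
(q-1)\E[M_{i+1}-M_i]&=\E[(1-\chi_i)\,m(r_{i-1}\vee b_i)]\\
&=\E[D_i-D_{i-1}]+\E[(1-\chi_i)G(r_{i-1})].
\end{align*}
Summing over $i\le k$ and using $\E[M_{k+1}]\le\E[M_k]+\mu$, we find
\begin{equation}\label{Mk}
(q+1)\E[M_k]\ge(k-q+1)\mu-\E[r_k]+\sum_{i\le k}\E[(1-\chi_i)G(r_{i-1})].
\end{equation}
Also $r_k\le\max_{i\le k}b_i$, so $\E[r_k]=o(k)$.

To keep the alignment near the diagonal, run $J=\lfloor2N/k\rfloor$ rounds of $k$ steps. Before each round, drop the pending letters and choose the leader by a new coin. Let $N_X$ and $N_Y$ be the numbers of blocks read from the two strings. The sequence $(\chi_i,b_i)$ is independent of the coins. Given this sequence, reversing one coin reverses the contribution of its round to $N_X-N_Y$. Hence $\E|N_X-N_Y|\le k\sqrt J$.

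Since $N_X+N_Y\le2N$, at most $|N_X-N_Y|$ blocks of index greater than $N$ are read. Whether a block is read is independent of its length. Removing these blocks gives
\begin{equation}\label{rounds}
\lambda(N,N)\ge J\,\E[M_k]-\mu k\sqrt J.
\end{equation}
If $B\le T$, then (\ref{Mk}) gives $(q+1)\E[M_k]\ge k\mu-qT$. When $\mu N\ge T$, the choice $k=\lceil N^{1/3}(T/\mu)^{2/3}\rceil$ proves (\ref{diag}). When $\mu N<T$, (\ref{diag}) is trivial.

For any finite mean, letting $N\to\infty$ in (\ref{rounds}) gives $\gamma_B\ge2\E[M_k]/(k\mu)$. So it remains to show that the sum in (\ref{Mk}) grows linearly. Let $\bar m(r):=\E[(B-r)^+]$, and let $r_*$ be the largest integer with $\bar m(r_*)>\mu/(2q+2)$. From $r_i-r_{i-1}=(b_i-r_{i-1})^+-(M_i-M_{i-1})$ and (\ref{Mk}), we get
\[\frac{k\mu}{q+1}-o(k)\le\E[M_k]\le\sum_{i\le k}\E[\bar m(r_{i-1})]\le\frac{k\mu}{2q+2}+\mu\sum_{i\le k}\P(r_{i-1}\le r_*).\]
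Hence the last sum grows linearly. If $i\ge2$, $r_{i-1}\le r_*$ and $\chi_i=1$, then $\chi_{i-1}=0$ and $r_{i-2}\le r_*$. So $\sum_{i\le k}\P(\chi_i=0,\,r_{i-1}\le r_*)$ also grows linearly. Since $\P(B>r_*)>0$, we have $G(r)\ge G(r_*)>0$ for $r\le r_*$. This completes the proof.
\end{proof}

\subsection{Strings of different lengths}

When the second string is longer, we spend its surplus on matching the longest blocks of the first string almost entirely.

\begin{proposition}\label{lower}
If $B\le T$ and $1\le N\le N'$, then
\[\lambda(N,N')\ge\mu\Gamma(N,N')-C\eps^{1/4}\mu N-C(\mu N')^{2/3}T^{1/3}.\]
\end{proposition}

\begin{proof}
We may assume $T\le\mu N'$. Put $s:=N'/N$, $\theta_*:=e^{-(s-1)/q}$ and $\theta(b):=\E[B;B\le b]/\mu$. Let $t$ be the least integer with $\theta(t)\ge\theta_*\vee\sqrt\eps$. The jumps of $\theta$ are at most $\eps$, so $\theta(t)\le\theta_*+2\sqrt\eps$. Call a block of $X^\infty$ {\it long} if its length exceeds $t$, and {\it short} otherwise. Going from left to right, allot to each block of length $b$ the next $a(b)$ blocks of $Y^\infty$, where
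\[a(b):=1\quad(b\le t),\qquad a(b):=\Big\lceil\frac{qb}{\mu\theta(b)}\Big\rceil\quad(b>t).\]

{\it The number of blocks allotted.} We have
\[\E[a(B)]\le1+q\sum_{b>t}\frac{\theta(b)-\theta(b-1)}{\theta(b)}\le1+q\ln\frac1{\theta(t)}\le s.\]
For $t<b\le T$ we also have $b/\theta(b)\le2T$. Indeed, if $b\ge2\eps T$, then $1-\theta(b)\le TH(b)/\mu\le1/2$. Otherwise we use $\theta(b)\ge\sqrt\eps$. So $a(B)\le CT/\mu$, and $N'':=\sum_{i\le N}a(B_{Xi})$ has mean at most $N'$ and variance at most $CN'T/\mu$. As $N''$ is independent of $Y^\infty$,
\[\E[\Lambda(N,N'')]\le\lambda(N,N')+C(\mu N'T)^{1/2}.\]
Now condition on the positions and lengths of the long blocks. This fixes the allotment.

{\it Long blocks.} Consider a long block of length $b$ and colour $c$. Let $S$ be the total length of its allotted blocks which have colour $c$ and length at most $b$. Then $\E[S]\ge b$. The covariance of two summands at distance $d\ge1$ is a fixed nonnegative multiple of $(-1/(q-1))^d$, so these covariances have a nonpositive sum. Since $\E[B^2;B\le b]\le\int_0^b2uH(u)\,du\le2\eps\mu b$,
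\[\VAR[S]\le\frac{a(b)}q\,2\eps\mu b\le\frac{4\eps b^2}{\theta(b)}\le4\sqrt\eps\,b^2.\]
The block therefore yields $\E[b\wedge S]\ge(1-2\eps^{1/4})b$ matches. Altogether, the long blocks yield at least $\mu N(1-\theta(t)-2\eps^{1/4})$ in expectation.

{\it Short blocks.} Align each maximal stretch of short blocks optimally with its allotted blocks. The short lengths are i.i.d.\ with the law of $B$ given $B\le t$, and the allotted lengths are stochastically larger. So (\ref{diag}) for this conditional law applies to each stretch. The stretches have expected total length $\mu N\theta(t)$, and their expected number is at most $1+NH(t)$. By H\"older's inequality and $tH(t)\le\eps\mu$, they yield at least
\[\frac{2\mu N\theta(t)}{q+1}-C(\mu N)^{2/3}(T+\eps\mu N)^{1/3}.\]
The main terms add up to $\mu N(1-\rho\theta(t))\ge\mu\Gamma(N,N')-2\sqrt\eps\,\mu N$.
\end{proof}

\section{Upper bound for the length of the LCS}

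This section proves the following bound.

\begin{proposition}\label{upper}
If $B$ is bounded, then $\gamma_B(x,y)\le\Gamma(x,y)+C\eps^{1/33}(x+y)$.
\end{proposition}

Fix a bounded law and an integer $h\ge1$. The {\it class} of a block of length $b$ is $k(b):=\lfloor\log_2b\rfloor$. Consider an alignment, that is, a non-crossing matching of equal letters, of the first $N$ blocks of $X^\infty$ with the first $N'$ blocks of $Y^\infty$. A match is {\it balanced} if the classes of its two blocks differ by at most $h$. Otherwise the match is {\it owned} by the longer block.

\subsection{Blocks of comparable length}

Here is the rough idea. To pair many blocks of one class, the path of the alignment has to bend at the scale of the spacing between these blocks. A monotone path can bend substantially at only a bounded number of scales, and each scale accounts for a share $O(\eps)$ of the letters.

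\begin{lemma}\label{balanced}
Let $Z$ be the largest number of balanced matches in an alignment. For $N+N'$ large enough,
\[\E[Z]\le C\,2^h\eps^{1/11}\mu(N+N').\]
\end{lemma}

\begin{proof}
Let $\delta\le1/64$ be a power of $1/2$, and put $R:=\delta^{-3}$. Let $\pi_k:=\P(B\ge2^k)$, for the finitely many $k\ge0$ where this is positive. Then
\begin{equation}\label{pik}
2^k\pi_k\le\eps\mu,\qquad\sum_k2^k\pi_k\le2\mu.
\end{equation}
If $\pi_k\le\delta$, let $\ell_k$ be the power of $2$ with $\delta/2<\pi_k\ell_k\le\delta$. Take an integer $U\in(N+N',2(N+N')]$ divisible by all the numbers $R\ell_k$. A block of index at most $U$ is {\it $k$-marked} if its length is at least $2^k$.

The pairs of blocks joined by matches lie on an up-right lattice path $(i(u),j(u))_{0\le u\le U}$ starting at $(0,0)$, with $i(u)+j(u)=u$. They occur at times $u<U$. Consider the pairs on the path, with $u<U$, in which both blocks are $k$-marked. Let $Q_k$ be the size of a smallest {\it cover}, meaning a set of blocks that contains a member of each such pair. A balanced match whose shorter block has class $k$ joins two $k$-marked blocks of length less than $2^{k+h+1}$. Hence
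\begin{equation}\label{ZQ}
Z\le2^{h+1}\max_{\rm paths}\sum_k2^kQ_k.
\end{equation}
If $\pi_k>\delta$, then $2^k<\eps\mu/\delta$. As $Q_k\le U$, these $k$ contribute at most $2\eps\mu U/\delta$ to the sum.

{\it Step 1: few windows are bent.} For $\ell=2^r\le\max_k\ell_k$, cut $[0,U)$ into {\it windows} of length $R\ell$. Let $\bar\imath$ interpolate $i$ linearly between the multiples of $R\ell$. A window is {\it bent} if $|i-\bar\imath|>2\ell$ somewhere in it, and {\it straight} otherwise. Let $\beta(\ell)$ be the total length of the bent windows.

Let $\sigma_r$ be the function obtained by averaging $i(u+1)-i(u)\in\{0,1\}$ over the dyadic intervals of length $2^r$. Since $i-\bar\imath$ is $1$-Lipschitz, a bent window contains a multiple of $\ell$ at which $|i-\bar\imath|>\ell$. So $|\sigma_r-\sigma_{r+\log_2R}|$ has sum greater than $\ell$ over that window. By the Cauchy--Schwarz inequality,
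\[\beta(2^r)\le R^2\sum_{u<U}\big(\sigma_r(u)-\sigma_{r+\log_2R}(u)\big)^2.\]
The functions $\sigma_r-\sigma_{r+1}$ are orthogonal, and their squared norms sum to at most $U$. Thus every path satisfies
\begin{equation}\label{bend}
\sum_\ell\beta(\ell)\le R^2(\log_2R)\,U\le R^3U.
\end{equation}

{\it Step 2: covering the bent windows.} Fix $k$ with $\pi_k\le\delta$, and write $\pi=\pi_k$, $\ell=\ell_k$ and $a:=\pi R\ell\ge1$. Let $n_w$ count the marked blocks of $X^\infty$ with index in $[wR\ell,(w+1)R\ell)$, for $0\le w<U/(R\ell)$. During one window, $i(u)$ visits at most two of these intervals. Since $n_w\le a/\delta+\delta n_w^2/a$, the marked pairs in bent windows have a cover of size at most
\[\frac{2\pi\beta(\ell)}\delta+\frac\delta a\sum_wn_w^2.\]
The second term does not depend on the path. Its mean is at most $2\delta\pi U$, because $\E[n_w^2]\le2a^2$.

{\it Step 3: covering the straight windows.} Let the {\it skeleton} $\tilde\imath$ interpolate the values $\ell\lfloor i(u)/\ell\rfloor$ linearly between the multiples of $R\ell$, and put $\tilde\jmath(u):=u-\tilde\imath(u)$. Both functions are nondecreasing. There are at most $(R+1)^{U/(R\ell)}$ skeletons. In a straight window, $|i-\tilde\imath|=|j-\tilde\jmath|\le3\ell$.

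Fix a skeleton. Call a window {\it steep} if $\tilde\jmath$ has slope at least $1/2$ there. Say that an index $i$ is a {\it neighbour} of an index $j$ if $|i-\tilde\imath(u)|\le3\ell$ and $|j-\tilde\jmath(u)|\le3\ell$ for some $u$ in a steep window. For a given $j$, such times $u$ lie in at most two steep windows, because $\tilde\jmath$ rises by at least $R\ell/2>6\ell$ across a steep window. In each of the two, $\tilde\imath$ varies by at most $6\ell$ over these times. So $j$ has at most $26\ell$ neighbours.

Let $\xi$ count the marked blocks of $X^\infty$ which are neighbours of marked blocks of $Y^\infty$. For every path with this skeleton, these blocks cover the marked pairs in the steep straight windows. The number $n_Y$ of marked blocks of $Y^\infty$ is binomial with parameters $U$ and $\pi$. Conditioning on $Y^\infty$ gives
\[\E[e^\xi]\le\E\big[(1+2\pi)^{26\ell n_Y}\big]\le\E[e^{52\delta n_Y}]\le e^{104\delta\pi U}.\]
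By Jensen's inequality and $1/\ell<2\pi/\delta$,
\[\E\Big[\max_{\rm skeletons}\xi\Big]\le104\delta\pi U+\frac{U}{R\ell}\ln(R+1)\le C\delta\pi U.\]
In the remaining straight windows $\tilde\imath$ has slope at least $1/2$, and the same argument applies with the strings exchanged.

{\it Step 4: summing over the classes.} Classes with the same $\ell_k$ have values $\pi_k$ within a factor $2$ of each other. So (\ref{pik}) gives $\sum_{k:\ell_k=\ell}2^k\pi_k\le4\eps\mu$. By (\ref{bend}), every path satisfies $\sum_k2^k\pi_k\beta(\ell_k)\le4\eps\mu R^3U$. Together with steps 2 and 3, this yields
\[\E\Big[\max_{\rm paths}\sum_k2^kQ_k\Big]\le C(\delta+\eps\delta^{-10})\mu U.\]
Choose $\delta\in(\eps^{1/11}/128,\eps^{1/11}/64]$ and use (\ref{ZQ}).
\end{proof}

\subsection{Blocks of very different lengths}

We give each letter a price which depends on the class of its block, and show that the prices pay for all owned matches. The alignment chooses which short blocks face a long one, so we need an estimate which holds for all intervals at once. It comes from a standard reflection argument.

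\begin{lemma}\label{reflect}
Let $d_1,\dots,d_n$ be square integrable supermartingale differences, and let $u>0$. There are random variables $O_j\ge0$ such that
\[\sum_{j\in I}d_j\le u+\sum_{j\in I}O_j\quad\mbox{for every interval }I,\qquad\sum_j\E[O_j]\le\frac1{2u}\sum_j\E[d_j^2].\]
\end{lemma}

\begin{proof}
Put $W_0:=0$, $W_j:=u\wedge(W_{j-1}+d_j)^+$ and $O_j:=(W_{j-1}+d_j-u)^+$. Then $d_j\le W_j-W_{j-1}+O_j$, which gives the first claim. Moreover $W_j^2+2uO_j\le(W_{j-1}+d_j)^2$ and $\E[W_{j-1}d_j]\le0$. Take expectations and sum over $j$.
\end{proof}

\begin{proof}[Proof of proposition \ref{upper}]
Let $1\le N\le N'$, $s:=N'/N$ and $\theta_*:=e^{-(s-1)/q}$.

{\it Step 1: the prices.} Define $\varphi,\psi:[0,1]\to[0,1]$ by
\begin{align*}
\varphi(\theta)&:=\frac{1+(\theta/\theta_*)^{q-1}}{q+1},&\psi(\theta)&:=\frac{1-(\theta/\theta_*)^{q-1}}{q+1}&&(\theta\le\theta_*),\\
\varphi(\theta)&:=1-\rho\theta_*/\theta,&\psi(\theta)&:=0&&(\theta\ge\theta_*).
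\end{align*}
Then $\varphi$ is nondecreasing, $\psi$ is nonincreasing, and
\begin{equation}\label{dual}
\theta(1-\varphi(\theta))\le q\int_0^\theta\psi,\qquad\theta(1-\psi(\theta))\le q\int_0^\theta\varphi.
\end{equation}
Indeed, direct integration gives equality in the first for all $\theta$, and in the second for $\theta\le\theta_*$. Beyond $\theta_*$ we have $q\varphi\ge1$. Furthermore,
\begin{equation}\label{value}
\int_0^1\varphi+s\int_0^1\psi=\Big(\frac{\theta_*}q+1-\theta_*-\rho\theta_*\frac{s-1}q\Big)+s\frac{\rho\theta_*}q=1-\rho\theta_*=\Gamma(1,s).
\end{equation}
For $k\in\mathbb Z$ let $\theta_k:=\E[B;B<2^k]/\mu$, so that $\theta_{k+1}-\theta_k\le2\eps$. A letter in a block of class $k$ has price $\varphi_k:=\varphi(\theta_{k+1})$ in $X^\infty$, and price $\psi_k:=\psi(\theta_{k-h})$ in $Y^\infty$. Let $\Pi$ be the total price of the $N+N'$ blocks. By monotonicity,
\[\E[B\varphi_{k(B)}]\le\mu\Big(\int_0^1\varphi+2\eps\Big),\qquad\E[B\psi_{k(B)}]\le\mu\Big(\int_0^1\psi+2(h+1)\eps\Big).\]
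With (\ref{value}), this gives
\begin{equation}\label{price}
\E[\Pi]\le\mu\Gamma(N,N')+4h\eps\mu(N+N').
\end{equation}

{\it Step 2: paying for the owned matches.} For a class $k$ and a colour $c$, put
\[f_j^{k,c}:=B_{Yj}\,\one\{B_{Yj}<2^{k-h}\}\Big((1-\varphi_k)\one\{A_{Yj}=c\}-\psi_{k(B_{Yj})}\Big).\]
The prices $\varphi_k$ and $\psi_k$ are the maxima of $\varphi$ and $\psi$ on $[\theta_{k-h},\theta_{k+1}]$. So (\ref{dual}) at $\theta=\theta_{k-h}$ gives
\begin{equation}\label{neg}
\E[f_j^{k,c}]\le\mu\Big(\frac{\theta(1-\varphi(\theta))}q-\int_0^\theta\psi\Big)\le0.
\end{equation}
The same holds with the roles of $(X,\varphi)$ and $(Y,\psi)$ exchanged.

Fix an alignment. Suppose that block $i$ of $X^\infty$, of class $k$ and colour $c$, owns a match. Take the first and the last block of $Y^\infty$ in which it owns a match. These contain at most $2^{1-h}B_{Xi}$ letters together. Let $I_i$ be the interval of indices strictly between them. We say that $i$ {\it absorbs} the blocks $j\in I_i$ with $B_{Yj}<2^{k-h}$.

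The number of other matches owned by $i$ is at most $B_{Xi}$. It is also at most the total length of the absorbed blocks of colour $c$. Averaging these two bounds with weights $\varphi_k$ and $1-\varphi_k$, we see that $i$ owns at most
\begin{equation}\label{charge}
\varphi_kB_{Xi}+\sum_{j\ \rm absorbed}\psi_{k(B_{Yj})}B_{Yj}\;+\;2^{1-h}B_{Xi}+\sum_{j\in I_i}f_j^{k,c}
\end{equation}
matches. We treat the owners in $Y^\infty$ symmetrically.

Matches do not cross. So the intervals $I_i$ are disjoint, and a block in $I_i$ can be matched only with block $i$. In particular, a block is absorbed at most once, and an absorbed block owns no match. Hence the first two terms of (\ref{charge}), summed over the owners in both strings, total at most $\Pi$.

{\it Step 3: the error terms.} Fix $k$ and $c$. Let $z_j:=\one\{A_{Yj}=c\}-1/q$ for $j\ge0$, and let $w:=(1-\varphi_k)\E[B;B<2^{k-h}]$. Given the earlier blocks, $z_j$ has mean $-z_{j-1}/(q-1)$, and $f_j^{k,c}$ has mean $\E[f_j^{k,c}]-wz_{j-1}/(q-1)$. By (\ref{neg}), the variables
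\[d_j:=f_j^{k,c}-\frac wq(z_j-z_{j-1})\]
are supermartingale differences. They satisfy $\E[d_j^2]\le4\E[B^2;B<2^{k-h}]$. Apply lemma \ref{reflect} with $u=2^{k-h/2}$. Since $w\le u$, for an owner $i$ of class $k$ and colour $c$ we get
\[\sum_{j\in I_i}f_j^{k,c}\le2^{1-h/2}B_{Xi}+\sum_{j\in I_i}O_j^{k,c}.\]
The variables $O_j^{k,c}$ do not depend on the alignment, and
\[\sum_{k,c}\sum_{j\le N'}\E[O_j^{k,c}]\le2qN'\,2^{h/2}\,\E\Big[B^2\sum_{k:\,2^k>2^hB}2^{-k}\Big]\le4q\,2^{-h/2}\mu N'.\]
Now sum the last two terms of (\ref{charge}) over the owners in both strings, and maximize over the alignments. By the above, the result has mean at most $C2^{-h/2}\mu(N+N')$. With (\ref{price}) and lemma \ref{balanced}, we obtain for large $N+N'$ that
\[\lambda(N,N')\le\mu\Gamma(N,N')+C\big(h\eps+2^{-h/2}+2^h\eps^{1/11}\big)\mu(N+N').\]
Take $h=1+\lfloor\frac2{33}\log_2(1/\eps)\rfloor$ and pass to the limit.
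\end{proof}

\section{The limit of the rescaled LCS}

\subsection{Independent blocks}

\begin{proof}[Proof of theorem \ref{main}]
By (\ref{S}), $nH(\eta n)/m(\eta n)\to0$ for each $\eta>0$. So there are integers $T=T_n\to\infty$ with $T=o(n)$ and $nH(T)/m(T)\to0$. The law of $B\wedge T$ has mean $m(T)$. Since $m(T)\to\infty$, condition (\ref{S}) gives $\eps(B\wedge T)\to0$.

Let $N:=\lfloor xn/m(T)\rfloor$ and $N':=\lfloor yn/m(T)\rfloor$. Let $\Lambda_T$ denote $\Lambda(N,N')$ after every block has been cut to length at most $T$. Propositions \ref{lower} and \ref{upper}, together with (\ref{super}), give $\E[\Lambda_T]/n\to\Gamma(x,y)$.

With probability tending to one, none of these $N+N'$ blocks was shortened. The two cut strings have lengths $xn+o(n)$ and $yn+o(n)$ in $L^2$, since their variances are at most $(N+N')m(T)T=o(n^2)$. By the Lipschitz property, $\E|L(xn,yn)-\Lambda_T|=o(n)$. Lemma \ref{conc} now gives convergence in probability.
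\end{proof}

\begin{proof}[Proof of theorem \ref{all}]
(a) The convergence was shown after lemma \ref{conc}, and the strict inequality is in proposition \ref{greedy}. For bounded $B$, the estimate follows from propositions \ref{lower} and \ref{upper}. In general, replacing $B$ by $B\wedge T$ changes $\lambda(N,N')$ by at most $(N+N')\E[(B-T)^+]$, and $\eps(B\wedge T)\le\eps\mu/m(T)$. Let $T\to\infty$.

(b) There is $a>0$ such that $nH(n)\ge am(n)$ for infinitely many integers $n$. For such an $n$ and $1\le i\le1+n/(20m(n))$, consider the event
\[B_{X1}+\dots+B_{X(i-1)}\le n/10,\qquad B_{Xi}>n.\]
Markov's inequality for the lengths cut at $n$ shows that it has probability at least $H(n)/2$. These events are disjoint, so their union has probability at least $a/40$. On the union, all but at most $n/10$ of the first $n$ letters have one colour, and this colour is uniform.

Suppose this happens in both strings. Then $L_n\ge0.9n$ if the two colours agree, and $L_n\le0.2n$ if they differ. Hence
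\begin{equation}\label{split}
\min\{\P(L_n\ge0.9n),\,\P(L_n\le0.2n)\}\ge(a/40)^2/q,
\end{equation}
which excludes a constant limit.
\end{proof}

\subsection{Continued fractions}

We need two classical facts about the digits of a uniform point of $(0,1)$; see \cite[Chapter 1]{IK}. There are numbers $y_i=y_i(a_1,\dots,a_i)\in[0,1]$ and a constant $\beta<1$ such that, uniformly in the integers $i\ge0$ and $k,t\ge1$,
\begin{equation}\label{cf}
\P(a_{i+1}\ge t\,|\,a_1,\dots,a_i)=\frac{1+y_i}{t+y_i},\qquad\P(a_{i+k}\ge t\,|\,a_1,\dots,a_i)=(1+O(\beta^k))\,p_t,
\end{equation}
where $p_t=\log_2(1+1/t)$. Independent lengths with $\P(B\ge j)=1/j$ also satisfy (\ref{cf}), with $y_i=0$ and $p_t=1/t$. We compare both models with a third one.

\begin{proof}[Proof of corollary \ref{SB}]
By scaling, we may assume $x,y\le1$. Fix a large integer $t$, and call a block long if its length is at least $t$. In either model, condition on all blocks up to a given long block, or on nothing. Split the later indices into groups of $2\lfloor\sqrt t\rfloor$ consecutive indices.

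Given the past at the start of a group, (\ref{cf}) shows that the expected number of long blocks of each parity in the group is $(\sqrt t+O(1))p_t$. The expected number of pairs of long blocks in it is $O(1/t)$. Hence the next long block has each colour with probability $1/2+O(t^{-1/2})$. Given its index $i+1$ and all earlier blocks, its length is $j\ge t$ with probability $(t+y_i)/((j+y_i)(j+1+y_i))$. So the conditional law of its length and colour lies between $(1-\eta)\nu$ and $(1+\eta)\nu$, where
\[\nu(j,c):=\frac t{2j(j+1)}\quad(j\ge t,\ c\in\{0,1\}),\qquad\eta=Ct^{-1/2}.\]

Let $X^*$ be a concatenation of i.i.d.\ constant pieces with law $\nu$. We can generate the long blocks successively, using independent coins. With probability $1-\eta$ we take the next piece of $X^*$. Otherwise we take an exceptional block, whose conditional law is at most $2\nu$. In this way $X^\infty$ arises from $X^*$ by inserting exceptional blocks and short blocks.

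Let $K:=\lceil2n/(t\ln n)\rceil$. By Chebyshev's inequality for the lengths cut at $n$, the first $K$ pieces of $X^*$ have total length at least $n$ with probability tending to one. On average, $O(\eta K)$ exceptional blocks precede the $K$-th piece. Each of them, cut at $n$, has conditional mean length $O(t\ln n)$. The short blocks preceding that piece have expected total length $O(t^2K)=o(n)$, because each block is long with conditional probability at least $1/t$.

Do the same for $Y^\infty$, and let $L^*$ be the LCS length for $X^*$ and $Y^*$. The Lipschitz property gives
\[\E|L(xn,yn)-L^*(xn,yn)|\le C\eta n+o(n).\]
The law of $L^*$ is the same in both models. Apply theorem \ref{main} to the independent model, and let $t\to\infty$.
\end{proof}

\section{Effect of one long block in the fluctuation}

We now prove theorem \ref{var}. If $\alpha<1$, then by (\ref{kar}) the bound (\ref{split}) holds for all large $n$. Since $0\le L_n\le n$, we get $\VAR[L_n]=\Theta(n^2)$.

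From now on let $1\le\alpha<2$. Then (\ref{S}) holds, so $e_n:=nH(n)/m(n)\to0$. Let $g(x,y)$ be the limit of $L(xn,yn)/n$, and put $\gamma:=g(1,1)$. We will see that the variance comes from the rare event that one block fills a positive fraction $w$ of a string. The LCS then loses about $n\Delta(w)$, where
\[\Delta(w):=\gamma-\max_{0\le y\le1}\big\{w\wedge(y/q)+g(1-w,1-y)\big\},\qquad0\le w\le1.\]
The next lemma says that this effect is biased.

\begin{lemma}\label{bias}
There is $c>0$ with $cw\le\Delta(w)\le w$ on $[0,1]$. If $B$ is critical, then $\Delta(w)=\rho w/q$.
\end{lemma}

\begin{proof}
Taking $y=0$ gives $\Delta(w)\le w$. Concavity and symmetry give $g(x,y)\le\gamma(x+y)/2$, so
\[\Delta(w)\ge\frac{\gamma w}2-w\Big(1-\frac{q\gamma}2\Big)^+=w\min\Big\{\frac\gamma2,\frac{(q+1)\gamma}2-1\Big\}.\]
If $\mu<\infty$, the minimum is positive by theorem \ref{all}. If $B$ is critical, then $g=\Gamma$. The left tangent of the concave function $\Gamma(1,\cdot)$ at $1$ gives $\Gamma(x,y)\le(\rho x+y)/q$. So the expression in the definition of $\Delta$ is at most $\gamma-\rho w/q$, with equality at $y=w$.
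\end{proof}

\begin{proof}[Proof of theorem \ref{var} for $1\le\alpha<2$]
Fix $\delta\in(0,1)$. Let $\hat X$ and $\hat Y$ follow the block model whose length $\hat B$ has the law of $B$ given $B\le\delta n$. Let $\hat L_n$ be the corresponding LCS length. Modify each block independently with probability $p:=H(\delta n)$, giving it a new length with the law of $B$ given $B>\delta n$. The modified strings have the law of $X^\infty$ and $Y^\infty$. Put $D:=L_n-\hat L_n$.

{\it The strings before the modification.} We have $\E[\hat B]\sim m(n)$. By (\ref{kar}) and lemma \ref{conc},
\begin{equation}\label{hat}
\limsup_{n\to\infty}\frac{\VAR[\hat L_n]}{n^2e_n}\le\frac{C\delta^{2-\alpha}}{2-\alpha}.
\end{equation}
Let $N:=n/m(n)$, so that $N\E[\hat B^2]=O(n^2e_n)=o(n^2)$. Fix $u>0$. By Chebyshev's inequality, the first $\lfloor uN\rfloor$ blocks of $\hat X$ contain $un/q+o(n)$ letters of each colour, in probability. Here the covariances have a nonpositive sum, as in proposition \ref{lower}.

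So the number $\nu_X$ of blocks meeting the first $n$ letters of $\hat X$ satisfies $\nu_X/N\to1$ in probability. Since $\P(\nu_X>jK)\le\P(\nu_X>K)^j$ for all integers $j,K\ge1$, the ratio $\nu_X/N$ is bounded in $L^2$. The same holds for $\nu_Y$.

Next, take a substring of $\hat X$ of length $xn$ and one of $\hat Y$ of length $yn$, starting at fixed multiples of $n$. Their LCS has length $ng(x,y)+o(n)$ in probability. Indeed, up to $o(n)$ letters they start at deterministic block indices, so stationarity reduces the claim to prefixes. The prefixes are left unmodified with probability $1-O(e_n)$. By the Lipschitz property, this estimate and the colour frequencies hold uniformly over all substrings of the first $n$ letters.

{\it One modified block.} A modification only lengthens a block, so only the first $\nu_X$ and $\nu_Y$ blocks matter. We have $pN\sim\delta^{-\alpha}e_n$. Hence one of these blocks is modified with probability $O(e_n)$, and two or more with probability $O(e_n^2)$. Let $D_i$ be the change in the LCS when only block $i$ of $\hat X$ is modified. Then $|D_i|\le n\one\{i\le\nu_X\}$ and $\E[D]=O(ne_n)$. By symmetry between the strings,
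\begin{equation}\label{one}
\VAR[D]=2p\sum_i\E[D_i^2]+O(n^2e_n^2).
\end{equation}

Let $i=\lceil uN\rceil$ with $0<u<1$. Block $i$ starts at position $un+o(n)$. Its new length divided by $n$ converges in law to a variable $V$ with $\P(V>z)=(z/\delta)^{-\alpha}$ for $z\ge\delta$. So in the limit the block fills a fraction $w=V\wedge(1-u)$ of the first $n$ letters.

An alignment cuts the second string into three parts, which face the letters before, in and after this block. By the uniform estimates above, the new LCS length divided by $n$ converges in law to
\[\max_{\substack{y_1+y_2+y_3=1\\ y_1,y_2,y_3\ge0}}\big\{g(u,y_1)+w\wedge(y_2/q)+g(1-u-w,y_3)\big\}=\gamma-\Delta(w).\]
The equality uses the concavity and homogeneity of $g$. Hence $\E[D_i^2]/n^2\to\E[\Delta(V\wedge(1-u))^2]$. For $u>1$ the limit is $0$. Also $\E[D_i^2]/n^2=O(1\wedge u^{-2})$ uniformly in $n$. Dominated convergence in (\ref{one}) gives
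\[\frac{\VAR[D]}{n^2e_n}\to\kappa_\delta:=2\int_0^1\!\!\int_\delta^\infty\Delta(z\wedge u)^2\,\alpha z^{-\alpha-1}\,dz\,du.\]

{\it Conclusion.} The standard deviations of $L_n$ and $D$ differ by at most that of $\hat L_n$. Letting $\delta\to0$ and using (\ref{hat}), we find $\VAR[L_n]/(n^2e_n)\to\kappa:=\kappa_0$. Lemma \ref{bias} and $\alpha<2$ show that $0<\kappa<\infty$. If $\alpha=1$ and $\E[B]=\infty$, then $B$ is critical, and
\[\kappa=2\Big(\frac\rho q\Big)^2\int_0^1\!\!\int_0^\infty\frac{(z\wedge u)^2}{z^2}\,dz\,du=2\Big(\frac\rho q\Big)^2\int_0^12u\,du=2\Big(\frac\rho q\Big)^2.\]
This proves the theorem.
\end{proof}

\end{document}
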